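# Random Weights Make Lazy Leave-One-Out Exact: One-Run Predictive Inference for Neural Networks without Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that one training run and one directional derivative can certify the test error and the prediction intervals of a neural network, with no held-out data and no privacy noise. Linearized ("lazy") leave-one-out methods are usually justified by a Taylor expansion, which fails when the model overfits. We instead give each training point an independent random weight, most of which can be close to one. A first-order correction to the training error is then exactly unbiased for the leave-one-out error, for every continuously differentiable learning algorithm.

Our main result is a Chernoff bound for the trained model, in which one determinant accounts for the reuse of the data. It yields an observable error bar of order $\sqrt{\log n/n}$ and intervals with training-conditional coverage $1-\alpha$. It requires a local Lipschitz condition that lets every point have influence of order one on its own prediction. For smooth deep networks trained for a bounded time, in any input dimension, this condition reduces to a check on the observed design matrix.

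## 1 Introduction

Leave-one-out resampling is a classical way to measure predictive accuracy without a model for the data (Stone, 1977). The jackknife+ of Barber et al. (2021) turns it into intervals with coverage $1-2\alpha$, at the price of $n$ training runs. The standard shortcut is to train once and linearize, as in the infinitesimal jackknife (Jaeckel, 1972) and Takeuchi's criterion (Takeuchi, 1976). Alaa and van der Schaar (2020) apply such expansions to neural networks.

The theory of this shortcut has two main branches. The first bounds a Taylor remainder, which requires individual points to have little influence (Giordano et al., 2019). The second allows substantial overfitting, but makes assumptions on both the model and the design. It covers penalized regression (Rad and Maleki, 2020; Cong and Liu, 2026), gradient methods for linear models (Patil et al., 2024; Tan and Bellec, 2024), and finite-width networks under a single-index model (Han and Imaizumi, 2025).

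Gao, Raskutti and Willett (2023) avoid distributional assumptions by linearizing around a network trained with $(\epsilon,\delta_0)$-differential privacy (DP). Their coverage bound is $1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta_0}$, where $\eta$ measures instability, so it is informative only for $\epsilon<1/18$. They leave open whether the method has a guarantee without privacy. Cho and Awan (2026) determine the coverage gap left by a generic DP argument, and close it asymptotically under further regularity conditions. In another direction, Bhattacharyya et al. (2026) obtain distribution-free guarantees for approximations of full conformal prediction by a tournament correction.

Our goal is a finite-sample guarantee for linearized leave-one-out that needs no privacy, convexity, Taylor remainder bound or model for the data. The non-private method of Gao et al. cannot have one, since its coverage can tend to zero (Section 5.1). We therefore introduce Random-Weight Lazy Predictive Inference (RW-Lazy PI), and prove three results.

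1. Its linearized error estimate is exactly unbiased, with no stability assumption (Theorem 1).
2. Under local stability, the estimate concentrates exponentially around the test error of the model actually trained (Theorem 2).
3. Its intervals have training-conditional coverage $1-\alpha$ and nearly the oracle width (Theorem 3 and Corollary 1).

Several ingredients come from earlier work. Random weights appear in the Bayesian bootstrap (Rubin, 1981). Theorem 1 parallels Stein's unbiased risk estimate and its second-order form (Stein, 1981; Bellec and Zhang, 2021), with the weights in the role of Gaussian noise. The random probe follows Hutchinson (1989) and Ramani et al. (2008). The determinant in Theorem 2 is of the kind found in anticipative Girsanov formulas (Ramer, 1974; Privault, 1996), and our proof is related to the counting of support sets in Campi and Garatti (2008).

## 2 Preliminaries

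The training points $Z_i=(X_i,Y_i)$, $i\in[n]$, and the test point $Z_{n+1}$ are independent draws from an unknown distribution $P$ on a standard Borel space $\mathcal Z$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The initialization of the network is held fixed.

### 2.1 Distribution-free Prediction Intervals

The *marginal coverage* of an interval $\widehat C$ is $\mathbb P[Y_{n+1}\in\widehat C(X_{n+1})]$. Its *training-conditional coverage* is the same probability given the training data and the randomness of the procedure.

**Naïve interval.** The half-width is a quantile of the training residuals, which is too small when the model overfits.

**Jackknife+ interval.** The endpoints are quantiles of $\hat f_{-i}(x)\pm|Y_i-\hat f_{-i}(X_i)|$, where $\hat f_{-i}$ is trained without $Z_i$.

**Lazy intervals.** Gao et al. (2023) obtain $\hat f_{-i}$ by linearizing a base network and solving a ridge problem without $Z_i$. They then widen the jackknife+ interval by $\nu$. The base network is private in *DP-Lazy PI* and non-private in *lazy finetune*.

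| Method | Coverage guarantee | Requirement | Training runs |
|---|---|---|---|
| Naïve | None | – | 1 |
| Jackknife+ | Marginal, $1-2\alpha$ | Symmetry | $n$ |
| DP-Lazy PI | Marginal, $1-2\alpha-3\sqrt{2\eta+2\epsilon+\delta_0}$ | DP, out-of-sample stability | 1, plus $n$ linear fits |
| Lazy finetune | None (Section 5.1) | – | 1, plus $n$ linear fits |
| RW-Lazy PI | Training-conditional, $1-\alpha$ with high probability | Local stability | 1, plus one derivative |

## 3 Method and Algorithm

### 3.1 Lazy Estimation

We treat training as a function of the weights placed on the data.

**Definition 1.** A *rule* measurably assigns a vector $\phi(z,w)\in\mathbb R^N$ to every list of points $z\in\mathcal Z^N$ and weights $w\in[0,1]^N$, for every $N$, such that:

1. permuting the pairs $(z_i,w_i)$ permutes the entries of $\phi$;
2. deleting a point of weight zero leaves the other entries unchanged;
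3. $\phi(z,\cdot)$ is continuously differentiable on $[0,1]^N$.

A *score rule* takes values in $[0,1]^N$. A *prediction rule*, written $\hat y$, is a rule whose entry at a point of weight zero does not depend on that point's response.

The basic prediction rule is $\hat y_i=f(x_i;\hat\theta)$, where $\hat\theta$ comes from gradient descent on a smooth objective $\frac1n\sum_jw_j\mathcal L(y_j,f(x_j;\theta))$. The weighted version of lazy finetune is another. Any continuously differentiable $[0,1]$-valued loss of these predictions is a score rule.

Given the data $Z=(Z_1,\dots,Z_n)$ and weights $W$, the out-of-sample score and the *test error* are

$$\ell(z)=\phi_{n+1}\big((Z,z),(W,0)\big),\qquad R=\int\ell\,dP .$$

A prediction rule defines a predictor $\hat f(x)$ in the same way.

### 3.2 Random Weights

Fix $\rho\in(0,1]$. Independently of the data, draw independent weights with

$$\mathbb P(W_i>w)=(1-w)^\rho\quad(0\le w\le1),\qquad\text{and set}\qquad h_i=\frac{1-W_i}{\rho}.$$

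Since $\mathbb E(1-W_i)=\rho/(1+\rho)$, a small $\rho$ removes little weight from training. For every $F\in C^1[0,1]$, integrating the derivative of $(1-w)^\rho F(w)$ over $[0,1]$ gives

$$\mathbb E\big[F(W_i)-h_iF'(W_i)\big]=F(0).\tag{1}$$

Thus one linear step removes a point exactly on average, however nonlinear $F$ is.

### 3.3 Our Method: Lazy Estimation with Random Weights

Let $\phi_i$ and $A_{ij}=\partial\phi_i/\partial w_j$ be evaluated at $(Z,W)$. Put

$$H=\operatorname{diag}(h_1,\dots,h_n),\qquad M=H^{1/2}AH^{1/2}.$$

Draw $\xi\sim\mathcal N(0,I_n)$ independently, and let $v=H^{1/2}\xi$ and $\dot\phi=Av$. Define

$$\widehat R=\frac1n\sum_i(\phi_i-v_i\dot\phi_i)=\frac{\sum_i\phi_i-\xi^\top M\xi}{n},\qquad \widehat Q=\frac1n\sum_ih_i\dot\phi_i^2=\frac{\|M\xi\|^2}{n}.\tag{2}$$

The matrix $A$ is never formed. Forward-mode differentiation computes $\dot\phi$ during training, at a constant-factor increase in cost.

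For intervals, let $\psi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^1$, with $|\psi'|\le3/2$.

> **Algorithm 1: RW-Lazy PI**
>
> **Parameters:** levels $\alpha,\delta\in(0,1)$; weight parameter $\rho$; grid step $\nu>0$; grid size $K$; tuning parameter $\lambda>0$.
>
> 1. Draw $W$ and $v$. Train with weights $W$, differentiating in the direction $v$. This gives $\hat f$, the predictions $\hat y_i$ and their derivatives $\dot y_i$.
> 2. For $k=0,\dots,K-1$, compute $\widehat R_k$ and $\widehat Q_k$ from (2) for the scores $\phi^{(k)}_i=\psi(|Y_i-\hat y_i|/\nu-k)$. Set
> $$\Delta_k=\lambda\Big(\frac16+5\widehat Q_k\Big)+\frac{\log(22K\sqrt n/\delta)}{\lambda n}.$$
> 3. Let $\hat k$ be the least $k$ with $\widehat R_k+\Delta_k\le\alpha$. Return $\widehat C(x)=[\hat f(x)\pm(\hat k+1)\nu]$, or $\mathbb R$ if there is no such $k$.

## 4 Coverage Guarantee

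Our first result needs no stability. Let $W^{(i)}$ be $W$ with its $i$-th entry set to zero.

**Theorem 1 (Exactness).** *For every score rule,*

$$\mathbb E[\widehat R\mid Z]=\mathbb E\Big[\frac1n\sum_i\phi_i(Z,W^{(i)})\Bigm|Z\Big].$$

*The right side is the mean leave-one-out error under full retraining. Suppose also that the first derivatives of the rule are bounded by some constant, which may depend on the length of the list. Then*

$$\sqrt{\mathbb E(\widehat R-R)^2}\le\frac{1+3\sqrt{\mathbb E\widehat Q}+2\sqrt{\mathbb EQ'}}{\sqrt n},\qquad Q'=\Big(\frac1n\sum_ih_i\Big)\sum_jh_j\Big(\frac{\partial R}{\partial w_j}\Big)^2 .$$

For tail bounds we need a condition near the observed run.

**Definition 2 (Local stability).** Fix $\kappa>0$ and $r\in(0,1]$, and let $m=\lceil3rn\rceil$. Append a list of extra points to $(Z,W)$ with weight zero, obtaining $(\bar Z,\bar W)$. Call the list *harmless* if

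$$\|\phi(\bar Z,w)-\phi(\bar Z,\bar W)\|\le\kappa\|w-\bar W\|$$

for every weight vector $w$ with $\|w-\bar W\|_\infty\le r$. The run is *$(\kappa,r)$-stable* if, given $(Z,W)$, a list of $m$ fresh draws from $P$ is harmless with probability at least $1/2$. We denote this event by $\mathcal S$.

**Theorem 2 (Chernoff bound for a trained model).** *Take any distribution and any score rule. Put $c_i=\phi_i-\frac12$ and $c=\ell-\frac12$. If $0<|\lambda|\le\rho\min\{r,1/(2\kappa)\}$, then*

$$\mathbb E\Big[\mathbb 1_{\mathcal S}\,\det(I-\lambda M)\,\exp\Big\{\lambda\sum_ic_i-n\int(e^{\lambda c}-1)\,dP\Big\}\Big]\le11\sqrt n.\tag{3}$$

*Consequently, for every such $\lambda>0$ and every $\delta\in(0,1)$,*

$$\mathbb P\Big[\mathcal S\text{ holds and }|\widehat R-R|>\lambda\Big(\frac16+5\widehat Q\Big)+\frac{\log(22\sqrt n/\delta)}{\lambda n}\Big]\le\delta.\tag{4}$$

For a model that does not depend on the data, $M=0$. In that case (3) is the usual Chernoff inequality for a test set, up to the factor $11\sqrt n$.

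**Theorem 3 (Coverage and width).** *Let $\mathcal S$ be the event that the run is $(\kappa,r)$-stable for the prediction rule, and let $0<\lambda\le\rho\min\{r,\nu/(3\kappa)\}$. On $\mathcal S$, outside an event of probability at most $\delta$, Algorithm 1 has both of the following properties.*

*(a) Its training-conditional coverage is at least $1-\alpha$.*

*(b) Its half-width is at most $q+2\nu$, for every $q\in[0,(K-1)\nu]$ such that $[\hat f(x)\pm q]$ has training-conditional coverage at least $1-\alpha+2\max_k\Delta_k$.*

*In particular, its marginal coverage is at least $1-\alpha-\delta-\mathbb P(\mathcal S^c)$.*

For networks, stability can be replaced by an observable event. Let $\mathbf X$ be the matrix with rows $X_1,\dots,X_n$.

**Corollary 1 (Deep networks).** *Consider a tanh or sigmoid network of any depth, with squared loss and bounded responses. Train all layers by gradient descent for total time $\tau$, with the step-size condition of Appendix B, and use the basic prediction rule. For each $B\ge1$ there is a constant $\kappa$ with the following property. If $2^{-\lfloor n/m\rfloor}\le\delta$, then for every $P$, Theorem 3 holds with $\mathcal S$ replaced by*

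$$\{\|\mathbf X\|^2\le Bn\}.$$

*So does (4), for any $C^1$, $1$-Lipschitz, $[0,1]$-valued loss of the predictions. The constant $\kappa$ does not depend on $n$, $P$, the input dimension or the number of steps.*

**Remark 1 (The stability condition).** The constant $\kappa$ does not enter the error bar. It only limits $\lambda$. For fixed $\rho$ and $\lambda\asymp\sqrt{\log n/n}$, Theorem 2 allows $\kappa$ of order $\sqrt{n/\log n}$ and needs only $r\asymp\sqrt{\log n/n}$. Even bounded $\kappa$ allows a gap of order one between training and test error (Section 5.1). The event in Corollary 1 holds with high probability, for example, for isotropic sub-Gaussian inputs of dimension proportional to $n$, when $B$ is a large enough constant.

**Remark 2 (Rates).** On $\mathcal S$ we have $\|A\|\le\kappa$. Since $h_ih_j\le(h_i^2+h_j^2)/2$, this gives $\|M\|_F^2\le\kappa^2\sum_ih_i^2$. Also $\mathbb Eh_i^2\le1/(2\rho)$, so $\mathbb E[\widehat Q\mathbb 1_{\mathcal S}]\le\kappa^2/(2\rho)$. When the optimizing $\lambda$ is admissible, the error bar in (4) therefore has order

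$$(1+\kappa/\sqrt\rho)\sqrt{\log n/n}.$$

It can be much smaller. If $\|A\|_F^2/n\to0$ in probability, at any rate, we can let $\rho\to0$ slowly and still have $\widehat Q\to0$. Training then loses only $o(n)$ total weight, while the error bar matches that of $n$ fresh test points up to the logarithm.

### 4.1 Proof Overview of Theorem 2

The usual Chernoff argument fails because every score depends on every point. We replace it by a count.

Take a Poisson cloud of candidate points, each with a random priority. Call a weighting an *equilibrium* if each point's weight is determined by its priority plus $\lambda$ times its score under the resulting model. Points for which this sum is not positive receive weight zero. Stability makes this self-consistency equation a contraction, so a stable equilibrium is unique.

The expected number of equilibria can also be computed. The points with positive weight contribute the factor $\exp(\lambda\sum_ic_i)$, and the change of variables contributes $\det(I-\lambda M)$. The requirement that no other candidate enters contributes $\exp(-n\int e^{\lambda c}dP)$. Comparing this expectation with $1$ gives (3). A Gaussian integral then replaces the determinant by the computable quantities in (2).

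## 5 Examples

### 5.1 Uncorrected Lazy Intervals Can Fail

Let $X$ be uniform on $\{\sqrt n\,e_1,\dots,\sqrt n\,e_{n^3}\}$, and let $Y$ be an independent random sign. Train $f(x;\theta)=\theta^\top x$ from zero by gradient flow on $\frac1{2n}\sum_iw_i(Y_i-\theta^\top X_i)^2$ for time $\tau>0$. With probability at least $1-1/n$, the $n+1$ inputs are distinct. Then

$$\hat y_i=Y_i(1-e^{-\tau w_i}),\qquad\hat f(X_{n+1})=0,$$

so the test residual is $1$.

With unit weights, the lazy finetune step without $Z_i$ moves $\theta$ only in the span of the other training inputs. It changes neither the prediction at $X_i$ nor the prediction at $X_{n+1}$. Its interval is therefore $[\pm(e^{-\tau}+\nu)]$. For $\nu<1-e^{-\tau}$ and $n\ge1/\alpha$, its coverage is at most $1/n$, although it is out-of-sample stable.

The ordinary infinitesimal jackknife also fails, since its residual is $(1+\tau)e^{-\tau}<1$. With random weights, the linearized residual is $(1+\tau h_i)e^{-\tau W_i}$, whose mean is exactly $1$ by (1).

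### 5.2 The Rate Is Optimal for Derivative-based Estimates

**Proposition 1.** *Let $\kappa\le1$ and $\rho\ge1/n$. There is a score rule that is always $(\kappa,r)$-stable and has the following property. Every estimate of $R$ based only on the weights, the scores and their derivatives has, for some $P$, mean absolute error at least a universal constant times $(1+\kappa/\sqrt\rho)/\sqrt n$.*

This matches Remark 2 up to the logarithm.

## 6 Discussion and Limitations

Random weights give lazy leave-one-out an exact justification that involves only first derivatives. They take over the role of privacy in Gao et al. (2023), and lead to training-conditional coverage at level $1-\alpha$ for networks that overfit substantially.

The guarantees concern the randomly weighted model. The training map must be continuously differentiable, which excludes gradient descent with ReLU activations. Local stability is a different condition from the out-of-sample stability of Gao et al., and we do not claim that either implies the other. Our bound on $\kappa$ for networks grows at least exponentially with training time, so for long runs stability remains an assumption.

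When self-influence is of order one, a holdout set of $\rho n$ points estimates test error at the same rate as our method. It also needs no smoothing to calibrate an interval. The statistical gain over splitting arises when influence is small on average, as in Remark 2. We have not run numerical experiments.

## A Appendix

### A.1 Complete Proof of Theorem 2

We use two standard formulas, for nonnegative measurable integrands.

*Mecke formula* (Last and Penrose, 2017). If $\Pi$ is a Poisson process with finite nonatomic intensity $\mu$, then

$$\mathbb E\sum_{J\subset\Pi,\ |J|=n}F(J,\Pi\setminus J)=\frac1{n!}\int\mathbb EF(\{x_1,\dots,x_n\},\Pi)\,\mu^n(dx).$$

*Area formula* (Evans and Gariepy, 2015). If $U\subset\mathbb R^n$ is open and $\Psi:U\to\mathbb R^n$ is $C^1$, then

$$\int\sum_{s:\Psi(s)=t}g(s)\,dt=\int_Ug(s)\,|\det D\Psi(s)|\,ds .$$

We also record two consequences of Definition 2. First, a sublist of a harmless list is harmless: keep the omitted weights at zero and use Definition 1(2). Second, on $\mathcal S$ the empty list is harmless and $W$ is almost surely interior, so $\|A\|\le\kappa$. Hence

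$$\|\lambda M\|\le|\lambda|\kappa/\rho\le\tfrac12\quad\text{and}\quad\det(I-\lambda M)>0\qquad\text{on }\mathcal S.\tag{5}$$

Let $\omega(s)=1-e^{-\max(s,0)/\rho}$, applied coordinatewise. This function is $(1/\rho)$-Lipschitz. We may write $W_i=\omega(S_i)$ with independent standard exponentials $S_i$, and then $\omega'(S_i)=h_i$.

**Step 1. Equilibria and uniqueness.** Put $b=|\lambda|/2$, so that $|\lambda c_i|\le b$ and $|\lambda c|\le b$. Let $\Pi=\{(z_i,t_i)\}$ be a Poisson process on $\mathcal Z\times(-b,\infty)$ with intensity $nP(dz)e^{-t}dt$. It has finitely many points.

An *equilibrium* is a real vector $s$, indexed by the points of $\Pi$, that has exactly $n$ positive entries and satisfies

$$s_i=t_i+\lambda\big(\phi_i(z,\omega(s))-\tfrac12\big)\qquad\text{for all }i.\tag{6}$$

Call a point *active* if $s_i>0$. Call the equilibrium *good* if its inactive points form a harmless list for its weighted active points.

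Let $s$ be a good equilibrium and $s'$ any equilibrium. By (6), $\|s-s'\|_\infty\le|\lambda|$. Thus $\|\omega(s)-\omega(s')\|_\infty\le|\lambda|/\rho\le r$, and harmlessness gives

$$\|s-s'\|=|\lambda|\,\|\phi(z,\omega(s))-\phi(z,\omega(s'))\|\le\frac{|\lambda|\kappa}{\rho}\|s-s'\|\le\tfrac12\|s-s'\|.$$

So $s=s'$. The number $N_{\rm good}$ of good equilibria is therefore at most $1$.

**Step 2. The expected number of good equilibria.** Fix a candidate active set $(z_i,t_i)_{i\le n}$. By Definition 1(2), the equations (6) for these points do not involve the inactive points. They read

$$\Psi(s)=t,\qquad\Psi_i(s)=s_i-\lambda\big(\phi_i(z,\omega(s))-\tfrac12\big),\qquad s\in(0,\infty)^n.$$

The map $\Psi$ takes values in $(-b,\infty)^n$. Its Jacobian determinant is $\det(I-\lambda AH)=\det(I-\lambda M)$.

A solution $s$ determines the centered out-of-sample score $c(\cdot)$. At any other point $(z',t')$, if all other points are inactive, equation (6) forces the coordinate to be $t'+\lambda c(z')$. Hence $s$ extends to an equilibrium with this active set exactly when every other point satisfies $t'\le-\lambda c(z')$. The extension is then unique.

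Let $\pi(z,s)$ be the probability that an independent copy of $\Pi$ satisfies this condition and forms a harmless list for $(z,\omega(s))$. Apply the Mecke formula, then the area formula for fixed $z$ and fixed remaining points, and then Fubini's theorem. This gives

$$\mathbb EN_{\rm good}=\frac{n^n}{n!}\int\!\!\int_{(0,\infty)^n}\pi(z,s)\,|\det(I-\lambda M)|\,e^{-\sum_i\Psi_i(s)}\,ds\,P^n(dz).$$

Now $e^{-\sum_i\Psi_i(s)}=e^{-\sum_is_i}e^{\lambda\sum_ic_i}$, and the first factor is the density of $S$. Therefore

$$\mathbb EN_{\rm good}=\frac{n^n}{n!}\,\mathbb E\Big[\pi(Z,S)\,|\det(I-\lambda M)|\,e^{\lambda\sum_ic_i}\Big],\tag{7}$$

where the expectation on the right is over the actual training run.

**Step 3. A lower bound on $\pi$.** The region $\{t'>-\lambda c(z')\}$ has intensity mass $n\int e^{\lambda c}dP$. It is empty with probability $\exp(-n\int e^{\lambda c}dP)$.

Given that it is empty, the locations $z'$ form a Poisson process with intensity

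$$n\big(e^b-e^{\lambda c(z')}\big)P(dz')\le2n\sinh(b)\,P(dz').$$

By thinning, they can be realized as a sublist of $Z'_1,\dots,Z'_{N'}$. Here the $Z'_j$ are independent draws from $P$, and $N'$ is an independent Poisson variable with mean $2n\sinh b$.

Since $|\lambda|\le r\le1$, this mean is at most $1.05\,rn$. Markov's inequality gives $\mathbb P(N'\le m)\ge1/2$. On $\mathcal S$, the list $Z'_1,\dots,Z'_m$ is harmless with probability at least $1/2$, independently of $N'$. Thus

$$\pi(Z,S)\ge\tfrac14\,\mathbb 1_{\mathcal S}\exp\Big(-n\int e^{\lambda c}dP\Big).$$

Insert this into (7) and use $\mathbb EN_{\rm good}\le1$. The left side of (3) is then at most $4\,n!\,e^n/n^n\le4e\sqrt n\le11\sqrt n$. This proves (3).

**Step 4. The computable bound.** By (5) and Lemma A.1 below, on $\mathcal S$ we have

$$\mathbb E\big[\exp(-\lambda\xi^\top M\xi-5\lambda^2\|M\xi\|^2)\bigm|Z,W\big]\le\det(I-\lambda M).$$

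Also $e^x-1\le x+\frac23x^2$ for $|x|\le\frac12$, so $\int(e^{\lambda c}-1)dP\le\lambda(R-\frac12)+\lambda^2/6$. Combining these facts with (2) and (3),

$$\mathbb E\Big[\mathbb 1_{\mathcal S}\exp\Big\{n\lambda(\widehat R-R)-n\lambda^2\Big(\frac16+5\widehat Q\Big)\Big\}\Big]\le11\sqrt n .$$

Markov's inequality for $\lambda$ and for $-\lambda$, each at level $\delta/2$, gives (4). ∎

### A.2 Proof of Theorem 3

Each score $\phi_i^{(k)}$ is a $3/(2\nu)$-Lipschitz function of $\hat y_i$. It is $C^1$ even at zero residual, because $\psi'(-k)=0$. So on $\mathcal S$ the run is $(3\kappa/(2\nu),r)$-stable for every $\phi^{(k)}$.

Let $R_k$ be the corresponding test error. Apply (4) at level $\delta/K$ for each $k$. On $\mathcal S$, outside an event of probability $\delta$, we have $|\widehat R_k-R_k|\le\Delta_k$ for all $k$.

Let $\bar F(q)$ be the conditional probability that $|Y_{n+1}-\hat f(X_{n+1})|>q$. The shape of $\psi$ gives

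$$\bar F((k+1)\nu)\le R_k\le\bar F(k\nu).$$

If $\hat k$ exists, then $\bar F((\hat k+1)\nu)\le\widehat R_{\hat k}+\Delta_{\hat k}\le\alpha$. Otherwise the interval is $\mathbb R$. This proves (a).

For (b), take $k=\lceil q/\nu\rceil\le K-1$. Then $\widehat R_k+\Delta_k\le\bar F(q)+2\Delta_k\le\alpha$. Hence $\hat k\le k$, and the half-width is at most $(k+1)\nu\le q+2\nu$. The marginal bound follows by averaging (a). ∎

### A.3 Proof of Theorem 1

Averaging over $\xi$ turns $\widehat R$ into $\frac1n\sum_i(\phi_i-h_iA_{ii})$. Applying (1) in the coordinate $w_i$ proves the first claim.

For the second claim, bounded derivatives allow differentiation under the integral, so $R$ is $C^1$ in $w$. Let $u_i=(1-w_i)^\rho$. These coordinates are independent and uniform on $[0,1]$. The map $w_i=1-u_i^{1/\rho}$ is $C^1$, and $u_j\partial_{u_j}=-h_j\partial_{w_j}$. Define

$$d_i=\phi_i-R,\qquad V_i=u_id_i,\qquad G_{ij}=d_i\mathbb 1\{i=j\}-h_j\,\partial_{w_j}d_i .$$

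For $i\ne j$, the Jacobian determinant of $(V_i,V_j)$ with respect to $(u_i,u_j)$ is $G_{ii}G_{jj}-G_{ij}G_{ji}$. By Green's theorem, its integral over the unit square is $\oint V_i\,dV_j$. This identity extends from smooth maps to $C^1$ maps by approximation. Each side of the square contributes zero in expectation:

- On $u_i=0$ we have $V_i=0$. Along $u_j=0$ we have $dV_j=0$.
- On $u_i=1$ the weight $w_i$ is zero. There $V_j$ does not depend on $Z_i$, while $V_i=\ell(Z_i)-R$ has mean zero over $Z_i$.
- On $u_j=1$, likewise, $V_i$ does not depend on $Z_j$. The function $V_j$ has mean zero over $Z_j$ along the whole side, and so does its derivative along that side.

Thus $\mathbb EG_{ii}G_{jj}=\mathbb EG_{ij}G_{ji}$ for all $i,j$. Summing gives the exact identity

$$\mathbb E(\operatorname{tr}G)^2=\mathbb E\operatorname{tr}(G^2).$$

Define vectors $a$ and $a'$ by $a_i=\sqrt{h_i}$ and $a'_j=\sqrt{h_j}\,\partial_{w_j}R$, so that $\|a\|^2\|a'\|^2=nQ'$. Then

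$$H^{1/2}GH^{-1/2}=\operatorname{diag}(d)-M+aa'^\top .$$

The trace of $G^2$ is at most the squared Frobenius norm of this matrix. Since $|d_i|\le1$ and $\mathbb E\|M\|_F^2=n\mathbb E\widehat Q$,

$$\sqrt{\mathbb E(\operatorname{tr}G)^2}\le\sqrt n\,\Big(1+\sqrt{\mathbb E\widehat Q}+\sqrt{\mathbb EQ'}\Big).$$

Finally,

$$n(\widehat R-R)=\operatorname{tr}G-a^\top a'-(\xi^\top M\xi-\operatorname{tr}M).$$

The last two terms have second moments at most $n\mathbb EQ'$ and $2n\mathbb E\widehat Q$. The triangle inequality in $L^2$ completes the proof. ∎

### A.4 Proofs of Supporting Results

**Lemma A.1.** *If $C$ is a real square matrix with $\|C\|\le1/2$ and $\xi$ is standard Gaussian, then*

$$\mathbb E\exp(-\xi^\top C\xi-5\|C\xi\|^2)\le\det(I-C).$$

*Proof.* Let $D=(I+C)^\top(I+C)$, so that $0\prec D\preceq\frac94I$. The expectation equals $\det(D+9C^\top C)^{-1/2}$. Moreover,

$$\det(D+9C^\top C)=\det D\cdot\det(I+9CD^{-1}C^\top)\ge\det(I+C)^2\det(I+4CC^\top).$$

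Both determinants $\det(I\pm C)$ are positive. It therefore suffices to show that

$$\log\det(I-C^2)+\tfrac12\log\det(I+4CC^\top)\ge0.$$

Let $\mu_k$ be the complex eigenvalues of $C$. They satisfy $|\mu_k|\le1/2$ and, by Schur's inequality, $\sum_k|\mu_k|^2\le\|C\|_F^2$. So the first term is at least $\sum_k\log(1-|\mu_k|^2)\ge-\frac43\|C\|_F^2$.

Since $\log(1+x)\ge x\log2$ on $[0,1]$, the second term is at least $2\log2\,\|C\|_F^2$. The claim follows from $2\log2>4/3$. ∎

**Proof of Proposition 1.** Let $Z_i=(U_i,V_i)$ be a pair of independent signs, and set

$$\phi_i=\tfrac12+\tfrac14U_i+\kappa V_i\max(\tfrac12-w_i,0)^2 .$$

This is a score rule, and it is $\kappa$-Lipschitz in $w$. Its test error is $R=\frac12+\frac14\mathbb EU+\frac\kappa4\mathbb EV$. The available information is a function of the triples $(W_i,U_i,V_i\mathbb 1\{W_i\le\frac12\})$, and $\mathbb P(W_i\le\frac12)=1-2^{-\rho}\le\rho$.

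Start from $\mathbb EU=\mathbb EV=0$. Change either $\mathbb EU$ to $n^{-1/2}$ or $\mathbb EV$ to $(\rho n)^{-1/2}$. In each case the new law of the triples has Kullback–Leibler divergence at most $1$ from the original law. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

The value of $R$ changes by $1/(4\sqrt n)$ in the first case and by $\kappa/(4\sqrt{\rho n})$ in the second. Le Cam's two-point bound, applied to the larger change, gives the claim. ∎

## B Appendix. Discussion of the Stability Condition

Write the network as $f(x;\theta)=g(\theta_1x,\theta_2)$. Here $\theta_1$ is the first-layer weight matrix, measured in Frobenius norm, and $\theta_2$ holds all other parameters. Let $\mathcal L_y(u,\theta_2)=\mathcal L(y,g(u,\theta_2))\ge0$. Training starts at $\theta^0$ and takes $T$ gradient steps of size $\gamma=\tau/T$ on

$$F_w(\theta)=\frac1n\sum_iw_i\,\mathcal L_{y_i}(\theta_1x_i,\theta_2).$$

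**Assumption B.1.** The functions $g$ and $\mathcal L_y$ are $C^2$. There are constants $L_0$ and $\beta$ such that, for all $u$ and $y$, we have $\mathcal L_y(u,\theta_2^0)\le L_0$ and

$$\|\nabla g\|,\ \|\nabla\mathcal L_y\|,\ \|\nabla^2\mathcal L_y\|\le\beta\qquad\text{whenever }\|\theta_2-\theta_2^0\|\le2\sqrt{\tau L_0}+1 .$$

The networks in Corollary 1 satisfy this assumption. Their activations and the first two derivatives of the activations are bounded, and $\theta_2$ ranges over a bounded set. The constants do not involve the input dimension.

**Theorem B.1.** *Suppose that Assumption B.1 holds, that $B\ge1$, and that $\gamma\le1/(2B\beta)$. Take any list of at most $2n$ points whose design matrix has squared norm at most $2Bn$. Then $w\mapsto(f(x_i;\theta^T))_i$ is Lipschitz on the whole cube, with constant $\kappa=\beta e^{2B\beta\tau}$.*

*Proof.* Define linear maps $\Lambda_i\theta=(\theta_1x_i,\theta_2)$. The hypotheses give $\sum_i\|\Lambda_i\theta\|^2\le2Bn\|\theta\|^2$. Hence $\|\nabla^2F_w\|\le\Gamma:=2B\beta$ on the convex region in Assumption B.1.

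**Step 1. The iterates stay in this region.** We show by induction that $\|\theta^t-\theta^0\|\le2\sqrt{\tau L_0}$. If this holds up to time $t$, the next step moves $\theta_2$ by at most $2\gamma\beta\le1$. So the whole step lies in the region, and the descent lemma gives

$$F_w(\theta^{t+1})\le F_w(\theta^t)-\tfrac\gamma2\|\nabla F_w(\theta^t)\|^2 .$$

Since $F_w\ge0$ and $F_w(\theta^0)\le2L_0$, summing gives $\sum_{j\le t}\gamma\|\nabla F_w(\theta^j)\|^2\le4L_0$. Cauchy–Schwarz then gives the claim at time $t+1$.

**Step 2. The derivative is bounded.** Differentiating in a direction $v$ gives $\dot\theta^0=0$ and

$$\dot\theta^{t+1}=\big(I-\gamma\nabla^2F_w(\theta^t)\big)\dot\theta^t-\frac\gamma n\sum_iv_i\Lambda_i^\top\nabla\mathcal L_{y_i}(\Lambda_i\theta^t).$$

The last term has norm at most $\gamma\beta\sqrt{2B/n}\,\|v\|$. Also $\sum_{t<T}\gamma(1+\gamma\Gamma)^t\le e^{\Gamma\tau}/\Gamma$. Therefore

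$$\|\dot y\|\le\beta\sqrt{2Bn}\,\|\dot\theta^T\|\le\frac{2B\beta^2}{\Gamma}e^{\Gamma\tau}\|v\|=\kappa\|v\|.$$

Integrating along segments in the cube proves the theorem. ∎

**Proof of Corollary 1.** The condition $2^{-\lfloor n/m\rfloor}\le\delta<1$ implies $m\le n$. Let $p_0$ be the probability that the design matrix of $m$ fresh points has squared norm at most $Bn$.

Suppose $p_0\ge1/2$. On $\{\|\mathbf X\|^2\le Bn\}$, the combined design matrix has squared norm at most $2Bn$ with conditional probability at least $1/2$. By Theorem B.1, the fresh points are then harmless. So $\{\|\mathbf X\|^2\le Bn\}\subset\mathcal S$, both for the predictions and for any $1$-Lipschitz loss of them. Theorems 2 and 3 now apply.

Suppose instead that $p_0<1/2$. The training set contains $\lfloor n/m\rfloor$ independent blocks of $m$ points. The event $\{\|\mathbf X\|^2\le Bn\}$ requires every block to have squared norm at most $Bn$. Its probability is thus at most $2^{-\lfloor n/m\rfloor}\le\delta$, so the conclusions hold in this case too. ∎
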